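# The Distortion-Perception Tradeoff in Wasserstein Spaces of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator whose outputs must look realistic pays for it in accuracy. Freirich, Michaeli and Meir proved that for the mean squared error (MSE) and the Wasserstein-2 perception index, this price, the distortion-perception (DP) function, is always a parabola. *What replaces the parabola when perception is measured by another Wasserstein distance $W_p$?* We express the DP function through optimal transport and describe all optimal estimators, for every $p\in[1,\infty]$. For $p>2$ we determine the uniform closure of the set of DP functions. Besides the classical constraints, there is exactly one more: the second derivative is at most $2$. For every finite $p\ne2$, each shape compatible with monotonicity and convexity in the perception cost is approximated, up to vertical scale, by signals in the plane. Finally, when the signal and its posterior mean satisfy Poincaré inequalities, we prove that the quadratic law holds for all $p$ simultaneously, with an error that does not depend on the dimension. For Gaussian problems and for denoising with a log-concave prior, it also holds for every power $q\ge1$ of the error norm.

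## 1 Introduction

Restoration algorithms are judged by their distortion, the average error relative to the ground truth, and by their perceptual quality, the proximity of their output distribution to that of natural signals. Blau and Michaeli [3] showed that these goals conflict. Freirich, Michaeli and Meir [8] computed the optimal tradeoff for the MSE and the $W_2$ distance:

$$D_2(P)=D^*+(P^*-P)_+^2. \tag{1}$$

Here $D^*$ and $P^*$ are the distortion and the perception index of the posterior mean. They proposed other distortions and perceptual criteria as the next step.

Formula (1) has since been carried over to lossy compression [12, 14] and used to guide generative restoration [15], in both cases for the same pair of criteria (see the survey [6]). The closest work on other criteria is by Freirich, Weinberger and Meir [9]. For finite source, observation and reconstruction alphabets, they show that the DP function with a $W_1$ index is the value of a linear program, and hence is piecewise linear. In Euclidean space, monotonicity of $W_p$ in $p$ makes (1) a lower bound for $p\ge2$ and an upper bound for $p\le2$. Implications of (1) for other divergences are discussed in Appendix C of the proceedings version of [8]. One-sided bounds, however, say neither which curves occur nor when (1) is accurate.

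This paper makes three contributions. *(i)* We extend (1) to all $p$ and classify the resulting curves up to uniform approximation, completely for $p>2$ and up to vertical scale for $p<2$ (Theorem 1). The classification is the main result. *(ii)* We describe all optimal estimators (Theorem 2). *(iii)* Under Poincaré inequalities, we prove that (1) holds for every $p$ with a dimension-free error bound, whose constant is optimal within a factor of two (Theorem 3). We then extend this to non-quadratic distortions (Theorem 4). All proofs are in Appendices A and B.

These results bear on the practice of moving along the tradeoff by blending two fixed estimators, which is optimal for $W_2$ [8]. For every $p\neq2$ there are problems in which the underlying transport plan must change along the curve. Under the Poincaré assumptions, on the other hand, the two estimators of [8] suffice for near-optimality under all $W_p$ at once, provided they are blended with a weight that depends on the sample.

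## 2 Problem setting and preliminaries

### 2.1 The distortion-perception tradeoff

We write $|\cdot|$ for the Euclidean norm and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, with the essential supremum for $p=\infty$. A *problem* is a pair of random vectors $(X,Y)$ with $X\in\mathbb R^n$ and $\|X\|_2<\infty$. An *estimator* is a random vector $\hat X\in\mathbb R^n$ that is independent of $X$ given $Y$. The DP function of order $p\in[1,\infty]$ is

$$D_p(P)=\inf\big\{\mathbb E|X-\hat X|^2:\ W_p(p_X,p_{\hat X})\le P\big\},\qquad P\ge0 .$$

As in [8], let $X^*=\mathbb E[X|Y]$, $D^*=\mathbb E|X-X^*|^2$ and $P^*=W_2(p_X,p_{X^*})$. Note that $(P^*)^2\le D^*$.

### 2.2 Transport costs and Poincaré inequalities

The distance $W_p(\mu,\nu)$ is the minimum of $\|B-A\|_p$ over all couplings, or *plans*, $A\sim\mu$, $B\sim\nu$. We call $|B-A|$ the *length* of the plan. For $h\ge0$, put

$$\mathcal T_h(\mu,\nu)=\inf_{A\sim\mu,\,B\sim\nu}\mathbb E\,h(|B-A|).$$

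For finite $p$ and $\lambda\ge0$, we use the convex nondecreasing cost

$$h_\lambda(r)=\min_{0\le v\le r}\{(r-v)^2+\lambda v^p\}, \tag{2}$$

whose unique minimizer we denote by $v_\lambda(r)$.

Let $\sigma(Z)$ be the least $\sigma$ such that $\operatorname{Var}f(Z)\le\sigma^2\,\mathbb E|\nabla f(Z)|^2$ for all $C^1$ functions with $f(Z)\in L^2$. The following facts are standard [1, Ch. 4].

- If $\sigma(Z)<\infty$, then all moments of $Z$ are finite.
- An $L$-Lipschitz map multiplies $\sigma$ by at most $L$.
- For independent $Z,Z'$, we have $\sigma((Z,Z'))=\max\{\sigma(Z),\sigma(Z')\}$.
- A Gaussian with covariance $\Sigma$ has $\sigma^2=\|\Sigma\|_{\rm op}$.
- A density proportional to $e^{-|z|^2/2s^2}$ times a log-concave function has $\sigma\le s$.

## 3 Main results

### 3.1 The MSE–Wasserstein-$p$ tradeoff

Formula (1) gives the value of the DP function and also says which curves are possible. The following theorem does both for general $p$. Uniform limits are taken on $[0,\infty)$.

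**Theorem 1 (The DP function).**

**(a)** *For every problem, $D_p(0)=D^*+(P^*)^2$. For $P>0$,*

$$D_p(P)=D^*+\begin{cases}\displaystyle\max_{\lambda\ge0}\big\{\mathcal T_{h_\lambda}(p_{X^*},p_X)-\lambda P^p\big\},&p<\infty,\\[2mm] \mathcal T_{(\,\cdot\,-P)_+^2}(p_{X^*},p_X),&p=\infty.\end{cases} \tag{3}$$

**(b)** *Let $2<p\le\infty$. A function $D:[0,\infty)\to[0,\infty)$ is a uniform limit of DP functions of order $p$, of problems in arbitrary finite dimensions, if and only if*

- **(C1)** *$D$ is nonincreasing and $D(0)\le2D(\infty)$;*
- **(C2)** *$t\mapsto D(t^{1/p})$ is convex (no condition if $p=\infty$);*
- **(C3)** *$P\mapsto D(P)-P^2$ is concave.*

**(c)** *Let $1\le p<\infty$ and $p\ne2$. A function $G:[0,\infty)\to[0,\infty)$ is a uniform limit of functions of the form $\kappa\,(D_p-D^*)$, $\kappa>0$, if and only if $G$ is continuous, nonincreasing, tends to $0$, and $t\mapsto G(t^{1/p})$ is convex. Finitely supported problems with $X\in\mathbb R^2$ suffice.*

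For $p=2$ we have $h_\lambda(r)=\lambda r^2/(1+\lambda)$. The maximum in (3) is then attained at $\lambda=(P^*/P-1)_+$, and we recover (1).

Part (a) follows from known tools: the orthogonality argument of [8], Lagrangian duality for a Wasserstein ball [2, 9], and the elimination of an intermediate measure by infimal convolution of costs [5]. Conditions (C1) and (C2) are the constraints found in [3], applied to the convex divergence $W_p^p$. The new content is (C3) and, above all, the converses in (b) and (c).

**What remains of the parabola?** For smooth curves and $2<p<\infty$, conditions (C2) and (C3) read

$$\frac{p-1}{P}\,D'(P)\ \le\ D''(P)\ \le\ 2 .$$

Thus the identity $D''=2$ on $(0,P^*)$ becomes an upper bound on the curvature. Every universal property of DP functions that survives uniform limits is a consequence of (C1)–(C3). The order $p=2$ is isolated: it admits a two-parameter family of curves, while every other order admits an infinite-dimensional one.

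**The range $p<2$.** The factor $\kappa$ in (c) cannot be dropped. Indeed, $D_p\le D_2$ forces $D_p-D^*$ to vanish at $P=\sqrt{D_p(0)-D^*}$, whereas the conditions in (c) are invariant under scaling of $G$. We do not have a classification with the scale fixed in this range.

### 3.2 Optimal estimators

**Theorem 2 (Optimal estimators).** *An optimal estimator always exists, and it can be taken to be a stochastic transformation of $X^*$. Suppose that $P>0$ and $D_p(P)>D^*$. For finite $p$, let $\lambda$ attain the maximum in (3), and put $h=h_\lambda$, $v=v_\lambda$. For $p=\infty$, put $h(r)=(r-P)_+^2$ and $v(r)=\min\{r,P\}$. Then $\hat X$ is optimal if and only if it can be written as*

$$\hat X=\Big(1-\frac{v(R)}R\Big)\tilde X+\frac{v(R)}R\,X^*,\qquad R=|\tilde X-X^*|, \tag{4}$$

*where $\tilde X$ is an estimator with law $p_X$, the pair $(X^*,\tilde X)$ is an optimal plan for $\mathcal T_h$, and, if $p<\infty$, $\|v(R)\|_p=P$. Here $0/0=0$.*

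For $p=2$ the weight $v(R)/R$ is constant, which is the interpolation of [8]. For $p=1$ the estimator moves from $X^*$ toward $\tilde X$ by $\min\{R,\lambda/2\}$, and $h$ is the Huber cost, whose transport problem is studied in [4]. For $p=\infty$ it moves by $(R-P)_+$.

**Can one plan serve the whole curve?** If it could, $\sqrt{D_p(P)-D^*}$ would be the $L^2$ distance from a fixed random vector to the $L^p$ ball of radius $P$. This distance is convex in $P$. Theorem 1(c) with $G(P)=(1-P^p)_+$ shows that such convexity fails in some problems for every finite $p\ne2$. The last example of Section 5 shows the same for $p=\infty$.

### 3.3 The Gaussian setting and beyond

Theorem 1 excludes a formula in terms of $D^*$ and $P^*$ that is valid for all problems. For concentrated distributions, however, (1) is nearly correct for every $p$.

Let $\hat X_0$ be an estimator such that $(X^*,\hat X_0)$ is an optimal $W_2$ plan between $p_{X^*}$ and $p_X$, as in [8]. Define

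$$\hat X_P=X^*+\Big(1-\frac{P}{|\hat X_0-X^*|}\Big)_+(\hat X_0-X^*), \tag{5}$$

with $\hat X_P=X^*$ when $\hat X_0=X^*$. Since $|\hat X_P-\hat X_0|\le P$, this estimator meets the perception constraint for all $p$ simultaneously.

**Theorem 3 (A dimension-free quadratic law).** *Let $\sigma=\sigma(X)+\sigma(X^*)<\infty$. For all $p\in[1,\infty]$ and $P\ge0$,*

$$\Big|\sqrt{D_p(P)-D^*}-(P^*-P)_+\Big|\le\sigma. \tag{6}$$

*The MSE of the estimator (5) is at most $D^*+((P^*-P)_++\sigma)^2$.*

When the perceptual gap per coordinate is of constant order, $P^*$ is of order $\sqrt n$, and the error relative to $P^*$ is $O(\sigma/\sqrt n)$.

The distortion can be changed too. For $1\le q<\infty$, let $D_{q,p}$ be defined like $D_p$, with $\mathbb E|X-\hat X|^q$ in place of the MSE.

**Theorem 4 (Other distortions).** *Suppose that the pair $(X,X^*)$ and almost every posterior law $p_{X|Y=y}$ have $\sigma(\cdot)\le\tau$. For all $q\in[1,\infty)$, $p\in[1,\infty]$ and $P\ge0$,*

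$$\Big|D_{q,p}(P)^{1/q}-\sqrt{D^*+(P^*-P)_+^2}\Big|\le15\max\{q,2\}\,\tau .$$

*The upper bound is met by the estimator (5).*

**Gaussian problems.** If $X,Y$ are jointly Gaussian, both $\Sigma_{X^*}$ and the posterior covariance are dominated by $\Sigma_X$. The theorems therefore apply with $\sigma\le2\|\Sigma_X\|_{\rm op}^{1/2}$ and $\tau=(2\|\Sigma_X\|_{\rm op})^{1/2}$, whatever the measurements. Closed forms for $P^*$ and, when $\Sigma_X,\Sigma_Y\succ0$, for $\hat X_0$ are given in [8].

**Log-concave denoising.** Let $X$ have a log-concave density, and let $Y=X+s\xi$ with independent standard Gaussian noise $\xi$. Every posterior has $\sigma\le s$. The map $y\mapsto\mathbb E[X|Y=y]$ has Jacobian $s^{-2}\operatorname{Cov}(X|Y=y)$, so it is $1$-Lipschitz. Hence $(X,X^*)$ is a $\sqrt3$-Lipschitz image of $(X,s\xi)$. The theorems apply with $\tau=\sqrt3\max\{\sigma(X),s\}$ and $\sigma\le2\tau$.

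**Sharpness.** Let $X\sim\mathcal N(0,I_n)$ and let $Y$ be constant. Then $\sigma=1$, $P^*=\sqrt n$, and

$$D_\infty(P^*)-D^*=\mathbb E(|X|-\sqrt n)_+^2\longrightarrow\tfrac14 ,$$

because $|X|-\sqrt n$ tends to $\mathcal N(0,\frac12)$ with uniformly sub-Gaussian tails. So the constant in (6) cannot be lowered below $1/2$.

The hypothesis on $X^*$ cannot be omitted either. For the same $X$, let $Y$ equal $X$ or $0$ according to an independent fair coin. Then $P^*\le\sqrt{n/2}$. Every plan moves mass $\frac12-o(1)$ from the origin to distance $(1-o(1))\sqrt n$. At $P=\sqrt{n/2}$ and $p=\infty$, the left side of (6) is therefore of order $\sqrt n$.

## 4 A geometric perspective

The quantity $\sqrt{D_p(P)-D^*}$ is the $W_2$ distance from $p_{X^*}$ to the $W_p$ ball of radius $P$ around $p_X$. For $p=2$, the nearest point lies on a geodesic between the two measures [8]. For $p\ne2$, the two metrics price rare long moves differently.

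Take $p>2$. Moving mass $1/N$ by $\sqrt{Nc}$ costs $c$ in squared error. As $N\to\infty$, a bounded $W_p$ budget removes almost none of this cost. A plan that moves all the remaining mass by $a$ thus produces, in the limit, the shifted parabola $(a-P)_+^2+c$. Conditions (C1) and (C3) imply that $D-D(\infty)$ is a lower envelope of such parabolas.

The difficulty is to find one pair of measures that offers all these plans and no better one. Each plan must move the entire mass, since dividing the mass among them would lose the constant $2$ in the curvature bound. Lemma 3 achieves this on a discrete torus with one coordinate direction per plan. It also makes the first measure nearly the law of a conditional mean of the second, as an estimation problem requires.

Poincaré inequalities rule out this behavior. Lemma 4 shows that the length of an optimal $W_2$ plan exceeds $P^*$ by at most $\sigma$ in $L^2$, and that no plan has mean length below $P^*-\sigma$. All orders $p$ then see essentially the same length.

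## 5 Illustration

**A scalar Gaussian problem.** On the line, the monotone plan is optimal for every convex function of the displacement [13, §2.2]. For a jointly Gaussian problem its length has the law of $P^*|\xi|$, with $\xi$ standard normal. Let $\phi$ and $Q$ be the standard normal density and tail. Theorem 2 gives, for $u>0$,

$$D_\infty(uP^*)=D^*+2(P^*)^2\big[(1+u^2)Q(u)-u\phi(u)\big],$$

$$D_1\big(2P^*[\phi(u)-uQ(u)]\big)=D^*+(P^*)^2\big[1-2u\phi(u)-2(1-u^2)Q(u)\big].$$

**A non-convex tradeoff.** The function $D(P)=1+\frac1{16}(1-P^4)_+^2$ is $C^1$, nonincreasing, convex in $P^4$, and has $D''\le2$ away from $P=1$. It satisfies (C1)–(C3) for every $p\in[4,\infty]$, and it is strictly concave near $0$. Hence DP functions of these orders need not be convex in $P$.

## 6 Conclusion

As an exact law for all distributions, the quadratic tradeoff is special to $W_2$. For $p>2$ it leaves a single trace, the bound $D''\le2$. For concentrated distributions it remains accurate for all Wasserstein indices, with a dimension-free error. Two questions remain open: the classification with a fixed scale for $p<2$, and whether the class in Theorem 1(b) is already reached in a fixed dimension.

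## Appendix A. Background: reduction to a pair of measures

Fix $p$. For measures $\mu,\nu$ with finite second moments, define

$$F_{\mu,\nu}(P)=\inf\big\{\mathbb E|B-A-V|^2:\ A\sim\mu,\ B\sim\nu,\ \|V\|_p\le P\big\}, \tag{7}$$

where the infimum is over joint laws of triples $(A,B,V)$. For a nonnegative $R\in L^2$, define

$$e_R(P)=\inf\{\mathbb E(R-v)^2:\ 0\le v\le R,\ \|v\|_p\le P\},$$

where $v$ is a random variable jointly distributed with $R$.

**Lemma 1.** *Write $F=F_{\mu,\nu}$.*

1. *The infimum in (7) is attained, and $F(P)$ is the infimum of $e_{|B-A|}(P)$ over all plans. In particular, $e_R=F_{\delta_0,p_R}$.*
2. *$F$ is nonincreasing and continuous at $0$, with $F(0)=W_2^2(\mu,\nu)$ and $F(\infty)=0$.*
3. *$|\sqrt{F_{\mu,\nu}}-\sqrt{F_{\mu',\nu'}}|\le W_2(\mu,\mu')+W_2(\nu,\nu')$.*
4. *For $p=\infty$, $F(P)=\mathcal T_{(\cdot-P)_+^2}(\mu,\nu)$. For finite $p$, the function $f(t)=F(t^{1/p})$ is convex, and for $\lambda\ge0$, $P>0$,*

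$$\inf_{t\ge0}\{f(t)+\lambda t\}=\mathcal T_{h_\lambda}(\mu,\nu),\qquad F(P)=\max_{\lambda\ge0}\{\mathcal T_{h_\lambda}(\mu,\nu)-\lambda P^p\}. \tag{8}$$

*Proof.* (1) The laws of feasible triples are tight. Both the objective and $\|V\|_p$ are lower semicontinuous under weak convergence, which gives attainment. Put $R=|B-A|$. Given $V$, the variable $v=\min\{|V|,R\}$ satisfies $|B-A-V|\ge R-v$. Given $v$, the vector $V=v(B-A)/R$ gives equality.

(2) Monotonicity and the value at $0$ are clear. The same compactness argument, applied to optimal triples as $P\downarrow0$, gives $F(0)\le F(0+)$. For any plan, $F(P)\le\mathbb E(R-P)_+^2\to0$ as $P\to\infty$.

(3) Glue optimal $W_2$ plans $(A,A')$ and $(B,B')$ to an optimal triple, keep $V$, and apply Minkowski's inequality.

(4) For $p=\infty$, the best choice is $v=\min\{R,P\}$. For finite $p$, both $\mathbb E|B-A-V|^2$ and $\mathbb E|V|^p$ are linear in the law of the triple, so $f$ is convex. For $\lambda>0$, the infimum in (8) is that of $\mathbb E[(R-v)^2+\lambda v^p]$ over plans and $v$. Pointwise minimization gives $\mathcal T_{h_\lambda}$. For $\lambda=0$ both sides vanish. The second identity follows because $f$ has a subgradient $-\lambda\le0$ at $P^p>0$. ∎

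**Lemma 2.** $D_p=D^*+F_{p_{X^*},p_X}$, *and the infimum defining $D_p$ is attained by a stochastic transformation of $X^*$.*

*Proof.* An estimator satisfies $\mathbb E[X-X^*|Y,\hat X]=0$. Hence, as in [8], whenever its MSE is finite,

$$\mathbb E|X-\hat X|^2=D^*+\mathbb E|\hat X-X^*|^2 .$$

Given a feasible $\hat X$, draw $\tilde X\sim p_X$ from it by an optimal $W_p$ plan. Then $(X^*,\tilde X,\tilde X-\hat X)$ is feasible in (7), with value $\mathbb E|\hat X-X^*|^2$.

Conversely, take an optimal triple. Draw $(B,V)$ from its conditional law given $A=X^*$, using independent randomness. Then $\hat X=B-V$ is a feasible estimator with MSE $D^*+F_{p_{X^*},p_X}(P)$. ∎

## Appendix B. Proofs of the main results

### B.1 Proofs of Theorem 1(a) and Theorem 2

Lemmas 1 and 2 give Theorem 1(a) and the existence claim in Theorem 2.

Let $p<\infty$. Since $D_p(P)>D^*$, the maximizer $\lambda$ is positive. For an optimal $\hat X$, draw $\tilde X$ as in Lemma 2, and put $Z=\tilde X-X^*$ and $V=\tilde X-\hat X$. Then

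$$\mathcal T_{h_\lambda}=D_p(P)-D^*+\lambda P^p\ \ge\ \mathbb E\big[|Z-V|^2+\lambda|V|^p\big]\ \ge\ \mathbb E\,h_\lambda(R)\ \ge\ \mathcal T_{h_\lambda}.$$

Equality holds throughout. So $\|V\|_p=P$, the plan is optimal, and $V$ is the unique pointwise minimizer $v_\lambda(R)Z/R$. This is (4). Conversely, an estimator of the stated form is feasible and has MSE $D^*+\mathcal T_{h_\lambda}-\lambda P^p=D_p(P)$.

For $p=\infty$, use instead the inequality $|Z-V|\ge(R-P)_+$ for $|V|\le P$. Equality holds exactly when $V=\min\{R,P\}Z/R$. ∎

### B.2 Proof of Theorem 1(b)

**Necessity.** Lemmas 1 and 2, together with $(P^*)^2\le D^*$, give (C1) and (C2).

For (C3), write $F=D_p-D^*$. Take an optimal triple at $P_0>0$ and put $U=B-A-V$. The triple $(A,B,(P/P_0)V)$ is feasible at any $P\ge0$. Since $\|V\|_2\le\|V\|_p\le P_0$,

$$F(P)\le F(P_0)-2(P-P_0)\frac{\mathbb E\langle U,V\rangle}{P_0}+(P-P_0)^2 .$$

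Thus $F(P)-P^2$ has a supporting line from above at every $P_0>0$, so it is concave. All three conditions pass to uniform limits.

For sufficiency we need a construction. Call $h:[0,\infty)\to[0,\infty)$ *superquadratic* if $h(0)=0$ and $h(r)/r^2$ is nondecreasing. The cost $(r-P)_+^2$ is superquadratic. So is $h_\lambda$ for $p\ge2$, because

$$h_\lambda(r)/r^2=\min_{0\le u\le1}\{(1-u)^2+\lambda u^pr^{p-2}\}. \tag{9}$$

**Lemma 3 (Prescribing the optimal plans).** *Let $k\ge2$, and let $\ell_1,\dots,\ell_k:\mathbb Z\to[0,\infty)$ be $N$-periodic. Put $R_j=\sqrt{\ell_j(I)}$, with $I$ uniform on $\{1,\dots,N\}$. For every integer $m\ge1$ there is a finitely supported pair $(A,B)$ in a Euclidean space, with marginals $\mu,\nu$, such that:*

1. *for each $j$, some plan between $\mu$ and $\nu$ has length distributed as $R_j$;*
2. *$\mathcal T_h(\mu,\nu)=\min_j\mathbb E\,h(R_j)$ for every superquadratic $h$;*
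3. *$\mathbb E|B-A|^2=W_2^2(\mu,\nu)$ and $\mathbb E\big|\mathbb E[B|A]-A\big|^2\le W_2^2(\mu,\nu)/m$.*

*Proof.* *Step 1: a torus.* Let $M=2(k+1)N$. In the $j$th factor of $(\mathbb Z/M\mathbb Z)^k$, give the edge $\{i,i+1\}$ length $\ell_j(i)$. Let $\rho(z,z')$ be the sum over $j$ of the lengths of the shortest arcs from $z_j$ to $z_j'$.

Let $\alpha$ and $\beta$ be uniform on $\{\sum_jz_j\equiv0\}$ and $\{\sum_jz_j\equiv1\}$, respectively. Since $k\ge2$, every coordinate is uniform under both measures. Adding $1$ to the $j$th coordinate couples $\alpha$ to $\beta$. Under this *$j$th shift*, $\rho=\ell_j(z_j)$, because the complementary arc contains another edge of the same length. So $\rho$ has the law of $R_j^2$.

*Step 2: no plan is better than the best shift.* Let $h$ be superquadratic. Then $H(s)=h(\sqrt s)$ is nondecreasing and superadditive. Put $K_j=\mathbb E\,h(R_j)$ and $K=\min_jK_j$. We claim that

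$$\mathbb E\,H(\rho(z,z'))\ge K\quad\text{for every coupling } z\sim\alpha,\ z'\sim\beta. \tag{10}$$

We may assume $K>0$. The weights $w_j(i)=H(\ell_j(i))K/K_j$ have mean $K$ over a period and satisfy $0\le w_j(i)\le H(\ell_j(i))$. Hence there are $N$-periodic functions $S_j$ with

$$S_j(i+1)-S_j(i)=w_j(i)-K .$$

The increments are at least $-K$, so each $S_j$ has oscillation at most $NK$.

Fix $z,z'$ in the two supports, and put $\delta=\sum_j[S_j(z_j')-S_j(z_j)]$. Then $|\delta|\le kNK$. Let $d_j$ be the signed number of edges on a shortest arc from $z_j$ to $z'_j$. The sum of $w_j$ along this arc equals $|Kd_j+S_j(z_j')-S_j(z_j)|$. With $d=\sum_jd_j$, superadditivity gives

$$H(\rho(z,z'))\ge|Kd+\delta| .$$

Now $d\equiv1\pmod M$. If $d\ge1$, the right side is at least $K+\delta$. Otherwise $d\le1-M$, and it is at least

$$K(M-1)-kNK\ \ge\ K+kNK\ \ge\ K+\delta .$$

Finally, $\mathbb E\delta=0$ under every coupling, because $\alpha$ and $\beta$ have the same coordinate marginals. This proves (10).

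*Step 3: a Euclidean realization.* We use the standard cut representation of a circle (see [7]). On a circle of circumference $C$, the distance between two points is half the measure of the set of $t\in[0,C)$ for which the arc $[t,t+C/2)$ contains exactly one of them. Consequently there are finitely many weights $\omega_i>0$ and functions $b_i$ with values in $\{0,1\}$ such that

$$\rho(z,z')=\sum_i\omega_i\,|b_i(z)-b_i(z')| .$$

Encode $z$ by a random vector with independent blocks. Block $i$ is $\sqrt{\omega_i}$ times a uniformly random binary string of length $2m-1$ with $m-1+b_i(z)$ ones. Let $\mu$ and $\nu$ be the laws of the encodings of $z\sim\alpha$ and $z'\sim\beta$.

Any encodings of $z$ and $z'$ are at squared distance at least $\rho(z,z')$. Any plan between $\mu$ and $\nu$ can be extended, by gluing, to include labels $z\sim\alpha$ and $z'\sim\beta$. Therefore (10) gives $\mathcal T_h(\mu,\nu)\ge K$.

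Conversely, let $(z,z')$ be the $j$th shift and let $A$ encode $z$. Form $B$ independently in each block as follows.

- If $b_i$ does not change, copy the block.
- If $b_i$ changes from $0$ to $1$, flip a uniformly chosen one of the $m$ zeros.
- If $b_i$ changes from $1$ to $0$, flip a uniformly chosen one of the $m$ ones.

By symmetry, $B$ is distributed as an encoding of $z'$. Also $|B-A|^2=\rho(z,z')$. This proves claims 1 and 2.

In a block that changes, the displacement is uniform over $m$ orthogonal vectors of squared length $\omega_i$. Hence $|\mathbb E[B-A\,|\,A,z,z']|^2=\rho(z,z')/m$. Choose $j$ to minimize $\mathbb ER_j^2$. Claim 3 now follows from Jensen's inequality and claim 2 with $h(r)=r^2$. ∎

**Sufficiency.** Let $D$ satisfy (C1)–(C3), put $G=D-D(\infty)$, and fix $\varepsilon>0$.

*Step 1: $G$ is an envelope of parabolas.* By (C3), $G$ is continuous on $(0,\infty)$ and $G(0)\le G(0+)$. Monotonicity then gives continuity at $0$.

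For each $P_0>0$, (C3) provides numbers $a,c$ with $G(P)\le(a-P)^2+c$ for all $P\ge0$ and equality at $P_0$. Since $G$ is nonincreasing, $a\ge P_0$. Moreover, $0\le G(P)\le G(a)\le c$ for $P\ge a$. Thus

$$g_{P_0}(P):=(a-P)_+^2+c\ \ge\ G(P),\qquad g_{P_0}(P_0)=G(P_0).$$

We also have $\sqrt{g_{P_0}(0)}\le\sqrt{G(P_0)}+P_0$ and $g_{P_0}(\infty)\le G(P_0)$. So $G=\inf_{P_0}g_{P_0}$ on the compact interval $[0,\infty]$, where all these functions are continuous. By compactness, there are $k\ge2$ of them, $g_j(P)=(a_j-P)_+^2+c_j$, such that

$$G\le\min_jg_j\le G+\varepsilon .$$

*Step 2: each parabola comes from a length distribution.* Let $\ell_j(i)=a_j^2+Nc_j$ if $N$ divides $i$, and $\ell_j(i)=a_j^2$ otherwise. Then $R_j\ge a_j$ and $\mathbb ER_j^2=a_j^2+c_j$. The constant $v=\min\{a_j,P\}$ shows that $e_{R_j}\le g_j$.

If $\|v\|_p\le P$, then $\|v\|_2\le P$. By Hölder's inequality, the restriction of $v$ to an event of probability $1/N$ has $L^2$ norm at most $PN^{1/p-1/2}$. The triangle inequality on each of the events $\{I\ne N\}$ and $\{I=N\}$ gives

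$$e_{R_j}(P)\ge\big(a_j\sqrt{1-1/N}-P\big)_+^2+\big(\sqrt{c_j}-PN^{1/p-1/2}\big)_+^2 .$$

Since $p>2$, the right side tends to $g_j$ uniformly on bounded intervals. Outside a bounded interval, $G\le\varepsilon$. We can therefore fix $N$ so that $e_{R_j}\ge G-\varepsilon$ on $[0,\infty)$ for all $j$.

*Step 3: combining the plans.* Apply Lemma 3 with any $m$. Claim 1 and Lemma 1(1) give $F_{\mu,\nu}\le\min_je_{R_j}\le G+\varepsilon$.

For $p=\infty$, claim 2 gives $F_{\mu,\nu}=\min_je_{R_j}\ge G-\varepsilon$. For finite $p$ and $P>0$, (C2) provides a subgradient $-\lambda\le0$ of $G(t^{1/p})$ at $t=P^p$. Applying (8) to $e_{R_j}$,

$$\mathbb E\,h_\lambda(R_j)=\inf_t\{e_{R_j}(t^{1/p})+\lambda t\}\ge G(P)+\lambda P^p-\varepsilon .$$

Claim 2 and (8) now give $F_{\mu,\nu}(P)\ge G(P)-\varepsilon$. This extends to $P=0$ by continuity. In all cases, $|F_{\mu,\nu}-G|\le\varepsilon$.

*Step 4: an estimation problem.* The number $W^2=W_2^2(\mu,\nu)=\min_j\mathbb ER_j^2$ does not depend on $m$, and $|W^2-G(0)|\le\varepsilon$. By (C1), we may define $s\ge0$ by $s^2=D(\infty)-G(0)$.

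Let $\xi,\xi'$ be standard normal variables, independent of each other and of $(A,B)$. Set

$$X=(B,\ m\xi+s\xi'),\qquad Y=(A,\xi).$$

Then $X^*=(\mathbb E[B|A],m\xi)$. By claim 3, as $m\to\infty$,

$$D^*=W^2-\mathbb E\big|\mathbb E[B|A]-A\big|^2+s^2\longrightarrow W^2+s^2 .$$

This limit is within $\varepsilon$ of $D(\infty)$. With $\gamma=\mathcal N(0,m^2)$, we also have

$$W_2(p_{X^*},\mu\otimes\gamma)\le W/\sqrt m,\qquad W_2(p_X,\nu\otimes\gamma)\le\sqrt{m^2+s^2}-m .$$

Deleting the last coordinate of a triple, or appending a common coordinate to $A$ and $B$, shows that $F_{\mu\otimes\gamma,\nu\otimes\gamma}=F_{\mu,\nu}\le W^2$. Lemmas 1(3) and 2 therefore give $\sup_P|D_p(P)-D(P)|\le3\varepsilon$ for large $m$. ∎

### B.3 Proof of Theorem 1(c)

Necessity follows from Lemmas 1 and 2.

For sufficiency, fix $\varepsilon>0$ and put $g(t)=G(t^{1/p})$. By uniform approximation, we may assume that $g$ is nonzero, piecewise linear and compactly supported. Let its decreasing segments have widths $b_i>0$ and drops $d_i>0$. Cut every segment in half, so that the segments come in identical pairs. With $\lambda_i=d_i/b_i$ and $K(\lambda)=\sum_i\min\{d_i,\lambda b_i\}$, convexity gives

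$$g(t)=\min\Big\{\sum_i(1-u_i)d_i:\ u_i\in[0,1],\ \sum_iu_ib_i\le t\Big\}=\max_i\big(K(\lambda_i)-\lambda_it\big)_+ . \tag{11}$$

Since $p\ne2$, formula (9) shows that for fixed $\lambda>0$,

$$h_\lambda(r)/\min\{r^2,\lambda r^p\}\to1\quad\text{both as } r\to0\text{ and as } r\to\infty. \tag{12}$$

*Step 1: one arc per segment.* For large $\Gamma$ and small $s$, set

$$(N_i,L_i)=\begin{cases}\big(\lfloor\Gamma d_i/s^2\rfloor,\ (\Gamma b_i)^{1/p}\big),&p<2,\\ \big(\lfloor\Gamma b_i/s^p\rfloor,\ (\Gamma d_i)^{1/2}\big),&p>2.\end{cases}$$

Drop the index $i$ for the moment. For small $s$ we have $Ns>L$. So there is $\theta\in(0,2\pi/N)$ with $s\sin(N\theta/2)/\sin(\theta/2)=L$. Place points $x_0,\dots,x_N$ on a circle with angular step $\theta$ and consecutive distance $s$. Then $|x_N-x_0|=L$.

The *sources* are $x_0,\dots,x_{N-1}$, and the *targets* are $x_1,\dots,x_N$. One matching moves each source to the next point. Another sends $x_0$ to $x_N$ and fixes the rest. For one of these two matchings, the squared lengths sum to at most $\Gamma d_i$. For the other, the $p$th powers sum to at most $\Gamma b_i$.

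We claim that for fixed $\Gamma$ and $\lambda>0$, and for small $s$, every matching has total $h_\lambda$-cost at least

$$\min\{Nh_\lambda(s),\,h_\lambda(L)\}. \tag{13}$$

Following the matching repeatedly from $x_0$ gives a path of distinct points that ends at $x_N$. If some step has length at least $L$, we are done. Otherwise, a step that spans $j$ indices has $j\theta<\pi$, because chords with $\pi\le j\theta\le N\theta$ have length at least $L$. Its length $r$ is then at least $2js/\pi$. If $j=1$, then $r=s$. If $j\ge2$, then also $r\ge2s\cos(\theta/2)\ge1.9s$, and convexity gives

$$h_\lambda(r)\ge\frac{r}{1.9s}\,h_\lambda(1.9s)\ge\frac{2j}{1.9\pi}\,h_\lambda(1.9s)\ge j\,h_\lambda(s).$$

The last inequality holds for small $s$, since $h_\lambda(1.9s)/h_\lambda(s)\to1.9^{\max\{p,2\}}>1.9\pi/2$ by (12). The spans along the path sum to at least $N$, which proves the claim.

By (12), the quantity (13) divided by $\Gamma$ tends to $\min\{d_i,\lambda b_i\}$ when first $s\to0$ and then $\Gamma\to\infty$. Fix $\Gamma$ and $s$ so that, for each of the finitely many values $\lambda\in\{\lambda_i\}$, the minimal costs of the arcs sum to at least $\Gamma(K(\lambda)-\varepsilon)$.

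*Step 2: combining the arcs.* In each identical pair, rotate one arc by $\pi$. Translate all arcs far apart. Let $\mu,\nu$ be uniform on the $J$ sources and the $J$ targets. The vectors $x_N-x_0$ cancel in pairs, so $\mu$ and $\nu$ have the same mean.

By Birkhoff's theorem, $\mathcal T_{h_{\lambda_i}}(\mu,\nu)$ is attained by a matching. Since $h_{\lambda_i}$ is unbounded, this matching stays within the arcs once they are far enough apart. We obtain

$$g(t)-\varepsilon\ \le\ \frac J\Gamma\,F_{\mu,\nu}\big((\Gamma t/J)^{1/p}\big)\ \le\ g(t),\qquad t\ge0. \tag{14}$$

The lower bound follows from (8) and the maximum in (11). For the upper bound, take the minimizing $u_i$ in (11). On arc $i$, with probability $u_i$, use the matching whose $p$th powers sum to at most $\Gamma b_i$, and set $V=B-A$. Otherwise use the other matching and set $V=0$.

*Step 3: an estimation problem.* Let $Z$ be uniform on the grid $\{1,\dots,m\}^2$, with $m\ge2$, and let $\gamma$ be the law of $\Lambda Z$. For each $m$ and all sufficiently large $\Lambda$, the argument of Step 2 gives (14) also for the pair $(\mu*\gamma,\nu*\gamma)$, with the same $J$ and $\Gamma$.

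Take $A\sim\mu$, $B\sim\nu$ and $Z$ independent. Let $\Delta=\|A-\mathbb EA\|_\infty$, and require $\Lambda\ge2\Delta$. Draw $\zeta\in\{0,\pm e_1,\pm e_2\}$, depending only on $A$ and fresh randomness, with

$$\Pr(\zeta=\pm e_l\,|\,A)=\frac{\Delta\pm(A-\mathbb EA)_l}{2\Lambda},\qquad l=1,2 .$$

Let $Z'=Z+\zeta$ if this point is in the grid, and $Z'=Z$ otherwise. The unconditional law of $\zeta$ is symmetric, so $Z'$ is uniform on the grid. Set

$$X=B+\Lambda Z',\qquad Y=(A,Z).$$

Then $p_X=\nu*\gamma$. Since $\Lambda\,\mathbb E[\zeta|A]=A-\mathbb EB$, we have $X^*=A+\Lambda Z$ whenever $Z$ is an interior point. The boundary has probability at most $4/m$. There, at most two directions are blocked, so $|X^*-A-\Lambda Z|\le2\Delta$. Hence $W_2(p_{X^*},\mu*\gamma)\le4\Delta/\sqrt m$, regardless of $\Lambda$.

Put $\eta=(J/\Gamma)^{1/p}$. By (14) and Lemmas 1(3) and 2, for large $m$,

$$\sup_{P\ge0}\Big|\frac J\Gamma\big(D_p(P/\eta)-D^*\big)-G(P)\Big|\le2\varepsilon .$$

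The problem $(\eta X,Y)$ has DP function $\eta^2D_p(P/\eta)$. It gives the required approximation with $\kappa=J/(\Gamma\eta^2)$. ∎

### B.4 Proofs of Theorems 3 and 4

We first recall a standard $L^q$ form of the Poincaré inequality (see [11]). For $q\ge2$ and a $C^1$ function $f$ such that $f$ and $\nabla f$ have polynomial growth,

$$\|f(Z)-\mathbb Ef(Z)\|_q\le C_q\,\sigma(Z)\,\|\nabla f(Z)\|_q,\qquad C_2=1,\quad C_q\le\sqrt2\,q. \tag{15}$$

To check the constant for $q>2$, let $m$ be a median of $f(Z)$. Each of $u=(f-m)_\pm^{q/2}$ vanishes with probability at least $1/2$, so $\mathbb Eu^2\le2\operatorname{Var}u$. Adding the two Poincaré inequalities gives

$$\mathbb E|f-m|^q\le\tfrac12q^2\sigma(Z)^2\,\mathbb E\big[|f-m|^{q-2}|\nabla f|^2\big].$$

Now apply Hölder's inequality and $\|f-\mathbb Ef\|_q\le2\|f-m\|_q$. By mollification, (15) also holds for Lipschitz $f$, with the Lipschitz constant in place of $\|\nabla f\|_q$.

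Applying a Poincaré inequality to transport potentials is a familiar step in the stability theory of optimal transport (see, e.g., [10]). Here we apply it to both potentials in order to control the lengths of all plans.

**Lemma 4 (Concentration of the length).** *Let $(A,B)$ be an optimal $W_2$ plan between $\mu$ and $\nu$. Put $R=|B-A|$, $W=\|R\|_2$ and $\sigma=\sigma(A)+\sigma(B)<\infty$. Then*

$$\|(R-W)_+\|_2\le\sigma,\qquad W_1(\mu,\nu)\ge W-\sigma,\qquad\|(R-W)_+\|_q\le3\sqrt2\,q\sigma\quad(q\ge2).$$

*Proof.* We may assume $W>0$. By the Knott–Smith criterion [13, Thm. 2.12], there is a proper lower semicontinuous convex $\varphi$ with $B\in\partial\varphi(A)$ almost surely. Put $\psi=\varphi-|\cdot|^2/2$ and $\chi=\varphi^*-|\cdot|^2/2$, where $\varphi^*$ is the convex conjugate. Young's inequality reads

$$-2\psi(x)-2\chi(y)\le|x-y|^2, \tag{16}$$

with equality almost surely at $(A,B)$.

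The measures may be singular, so we smooth $\psi$. For $0<\epsilon<1$, let

$$\psi_\epsilon(x)=\min_z\Big\{\psi(z)+\frac{|x-z|^2}{2\epsilon}\Big\}=\frac{|x|^2}{2\epsilon}-\Phi^*(x/\epsilon),\qquad\Phi=\varphi+\frac{1-\epsilon}{2\epsilon}|\cdot|^2 .$$

Since $\Phi$ is strongly convex, $\psi_\epsilon$ has a Lipschitz gradient. The minimizer $z$ satisfies $\nabla\psi_\epsilon(x)=(x-z)/\epsilon$ and $z+(x-z)/\epsilon\in\partial\varphi(z)$.

Let $y\in\partial\varphi(x)$. Monotonicity of $\partial\varphi$ gives $\langle y-x,x-z\rangle\ge(\epsilon^{-1}-1)|x-z|^2$. Convexity of $\varphi$ gives $\psi(z)\ge\psi(x)+\langle y-x,z-x\rangle-|z-x|^2/2$. Hence, almost surely,

$$|\nabla\psi_\epsilon(A)|\le\frac R{1-\epsilon},\qquad 0\le\psi(A)-\psi_\epsilon(A)\le\frac{\epsilon R^2}{2(1-\epsilon)} .$$

All moments of $R$ are finite. Apply (15) to $\psi_\epsilon$ and let $\epsilon\to0$. This gives $\|\psi(A)-\mathbb E\psi(A)\|_q\le C_q\sigma(A)\|R\|_q$. The same argument applies to $\chi(B)$, since $A\in\partial\varphi^*(B)$.

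Now let $(A',B')$ be any plan, with length $R'$, and put $\Xi=-2\psi(A')-2\chi(B')$. The law of each summand does not depend on the plan. By (16),

$$\Xi\le R'^2,\qquad\mathbb E\,\Xi=W^2,\qquad\|\Xi-W^2\|_q\le2C_q\,\sigma\|R\|_q . \tag{17}$$

For the optimal plan, $\Xi=R^2$. With $T=(R-W)_+$, we have $T^2+2WT=(R^2-W^2)_+$. Taking $q=2$ in (17) gives $2W\|T\|_2\le2\sigma W$, which is the first claim.

For an arbitrary plan, $W(W-R')_+\le(W^2-R'^2)_+\le(W^2-\Xi)_+$. The last variable has mean $\frac12\mathbb E|\Xi-W^2|\le\sigma W$. Thus $\mathbb ER'\ge W-\sigma$, which is the second claim.

Finally, with $t=\|T\|_q$,

$$\tfrac23\,t(t+W)\le\max\{t^2,2Wt\}\le\|R^2-W^2\|_q\le2\sqrt2\,q\sigma\,(W+t).$$

This gives the third claim. ∎

**Proof of Theorem 3.** Apply Lemma 4 to $(X^*,\hat X_0)$, so that $W=P^*$. Every feasible estimator has $W_1(p_X,p_{\hat X})\le P$. By the triangle inequality,

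$$\mathbb E|\hat X-X^*|\ge\big(W_1(p_{X^*},p_X)-P\big)_+\ge(P^*-P)_+-\sigma. \tag{18}$$

The estimator (5) satisfies

$$|\hat X_P-X^*|=(R-P)_+\le(P^*-P)_++(R-P^*)_+ , \tag{19}$$

and the last term has $L^2$ norm at most $\sigma$. Both bounds in (6) follow from $\mathbb E|X-\hat X|^2-D^*=\|\hat X-X^*\|_2^2$. ∎

**Proof of Theorem 4.** Put $r=\max\{q,2\}$. For any estimator, let $E=X-X^*$, $U=\hat X-X^*$ and $\zeta=\langle E,U/|U|\rangle$, with $\zeta=0$ when $U=0$. Since $|X-\hat X|^2=|E|^2+|U|^2-2|U|\zeta$,

$$\Big||X-\hat X|-\sqrt{D^*+|U|^2}\Big|\le2|\zeta|+\big||E|-\sqrt{D^*}\big| .$$

Given $(Y,\hat X)$, the variable $\zeta$ is a centered $1$-Lipschitz function of a sample from the posterior. So (15) gives $\|\zeta\|_r\le\sqrt2\,r\tau$.

The variable $|E|$ is a $\sqrt2$-Lipschitz function of $(X,X^*)$. Hence $\||E|-\mathbb E|E|\|_r\le2r\tau$, and $0\le\sqrt{D^*}-\mathbb E|E|\le(\operatorname{Var}|E|)^{1/2}\le\sqrt2\,\tau$. Altogether,

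$$\Big\||X-\hat X|-\sqrt{D^*+|U|^2}\Big\|_q\le6r\tau. \tag{20}$$

The function $u\mapsto\sqrt{D^*+u^2}$ is convex, nondecreasing and $1$-Lipschitz on $[0,\infty)$. Also $\sigma(X)+\sigma(X^*)\le2\tau$. For every feasible estimator, Jensen's inequality and (18) give

$$\big\|\sqrt{D^*+|U|^2}\big\|_q\ge\sqrt{D^*+(P^*-P)_+^2}-2\tau .$$

For the estimator (5), inequality (19) and Lemma 4 give

$$\big\|\sqrt{D^*+|U|^2}\big\|_q\le\sqrt{D^*+(P^*-P)_+^2}+6\sqrt2\,r\tau .$$

Combining these bounds with (20) proves the theorem, since $6+6\sqrt2<15$. ∎
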